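# Strategic Communication via a Censoring Relay: Spin-Glass Codes for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cascade with successive commitment, the encoder reaches the decoder only through a relay that may garble its message. We ask how much gets through when the encoder and the decoder are allies and the relay is a censor. The i.i.d. Gaussian source consists of a public scalar of variance $P$, which the relay wants known, and an independent standard $k$-dimensional secret, which it wants hidden. Costs are quadratic, and the allies give weight $\lambda$ to the secret. We bound the encoder's gain over silence by the maximum of an explicit rational function over real $r\ge1$. When the maximizer is $1$, we find the long-run gain for every $k$ and all rates. Otherwise we let $k$ and the rates grow. If $\lambda\le2$ or $P\le8$, the bound is then tight if and only if the maximizer is an integer $p$. For $p\ge2$, it is approached by sending the ground state of a spherical $p$-spin glass built from the source, and no fixed block length approaches it. We also find the asymptotic gain in two limits, of severe and of mild censorship.

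## I. Introduction

We consider the cascade of Fig. 1, introduced by Bou Rouphael and Le Treust [1]. An encoder commits to a strategy, a relay commits next, and a decoder best-responds. The theorems of [1] on cooperation concern a relay allied with one or both of its neighbors. The remaining alliance, of the encoder with the decoder, appears there only as an example. It raises the following question. *If the relay wants one part of the source delivered and the rest suppressed, how much of the rest can the encoder make it deliver?*

$$(X^n,S^n)\longrightarrow\underset{c_1}{\boxed{\ \sigma\ }}\xrightarrow[R_1]{\ M_1\ }\underset{c_2}{\boxed{\ \mu\ }}\xrightarrow[R_2]{\ M_2\ }\underset{c_3=c_1}{\boxed{\ \tau\ }}\longrightarrow(\hat X,\hat S)$$

*Fig. 1. The relay wants $X$ to be known and $S$ to stay hidden.*

Strategic communication goes back to cheap talk [2] and, with commitment, to Bayesian persuasion [3]. Le Treust and Tomala solved the point-to-point problem over long blocks in [4]. For two players with Gaussian sources and quadratic costs, linear strategies are optimal [5], [6].

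The one-shot game with intermediaries was characterized by Arieli, Babichenko and Sandomirskiy [7], building on [8]. With one intermediary, the sender is confined to sets of beliefs that the intermediary does not wish to pool. For quadratic payoffs, such sets are monotone sets or Lipschitz graphs [9]–[11]. In those three works, the player who wishes to pool is also the designer. Here one player imposes the graph constraint and another optimizes under it, in growing dimension. That linking independent problems can relax incentive constraints is known from [12].

In this paper, we bound the encoder's gain by the maximum of a function $\varphi(r)$ over real $r\ge1$ (Theorem 1). For a high-dimensional secret and large rates, we achieve $\varphi(p)$ for every positive integer $p$ with $P(p-2)\le p^2$. We prove that the restriction to integers is inherent in the game: no sequence of codes approaches the bound when its maximizer is not an integer (Theorem 2). Theorems 3 and 4 give matching bounds in two limits. For fixed parameters with a non-integer maximizer, we obtain bounds rather than the exact value.

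Spin glasses were first used as channel codes by Sourlas [13]. The ground-state energies we need are due to [14]–[16]. Our first converse applies the Sudakov–Fernique inequality [17] with a prescribed law for the index, a point of view due to Fernique and reviewed in [18].

### A. Notations

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Hilbert–Schmidt norm, and $\|Y\|_2^2=\mathbb E|Y|^2$. The $L^2$ norm under the standard Gaussian measure on $\mathbb R^n$ is $\|\cdot\|_\gamma$. The vectors $Z,Z',Z'',N$ are standard Gaussian, and $N$ is independent of everything else. Rates are in bits and mutual information is in nats.

For $0<\rho<1$, let $K_\rho f(w)=\mathbb Ef(\rho w+\sqrt{1-\rho^2}\,N)$. If $f=\sum_{q\ge0}f_q$ is the Hermite expansion of $f$ by degree, then
$$K_\rho f=\sum_q\rho^qf_q,\qquad\|\nabla f\|_\gamma^2=\sum_q q\|f_q\|_\gamma^2 .$$

## II. System Model

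**Definition 1.** Fix $P,\lambda>0$ and $k\ge1$. The source letters $(X_t,S_t)$ are i.i.d., with $X_t\sim\mathcal N(0,P)$ independent of $S_t\sim\mathcal N(0,I_k)$. An action is a pair $(\hat x,\hat s)\in\mathbb R\times\mathbb R^k$, and
$$c_1=c_3=(x-\hat x)^2+\lambda|s-\hat s|^2,\qquad c_2=(x-\hat x)^2-|s-\hat s|^2 .$$

Other positive weights reduce to these by rescaling. If $X$ is rescaled to unit variance, $P$ becomes the relay's weight on the public part.

**Definition 2.** The encoder's strategy $\sigma$ maps $(X^n,S^n)$ to a random message $M_1$ with $2^{\lfloor nR_1\rfloor}$ possible values. The relay's strategy $\mu$ maps $M_1$ to a random message $M_2$ with $2^{\lfloor nR_2\rfloor}$ possible values. The decoder's strategy $\tau$ maps $M_2$ to $n$ actions. The expected average costs are denoted $c_i^n(\sigma,\mu,\tau)$.

The timing and the solution concept are those of [1].

- The encoder publishes $\sigma$.
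- The relay then publishes $\mu$.
- The decoder chooses $\tau$ to minimize $c_3^n$.

Let $\mathbb A_2(\sigma)$ be the set of pairs $(\mu,\tau)$ that minimize $c_2^n$ subject to $\tau$ being a best response. The encoder's optimal cost is
$$\Gamma_e^n(R_1,R_2)=\inf_\sigma\max_{(\mu,\tau)\in\mathbb A_2(\sigma)}c_1^n(\sigma,\mu,\tau).$$

The decoder plays $\hat X=\mathbb E[X^n|M_2]$ and $\hat S=\mathbb E[S^n|M_2]$. With $A=\frac1n\mathbb E|\hat X|^2$ and $B=\frac1n\mathbb E|\hat S|^2$,
$$c_1^n=P+\lambda k-(A+\lambda B),\qquad c_2^n=P-k-(A-B).$$
Both $A$ and $B$ are continuous in the stochastic matrix $\mu$, so the relay has a best response. An *outcome* is a triple with $(\mu,\tau)\in\mathbb A_2(\sigma)$, and its *gain* is $A+\lambda B$.

**Definition 3.** The encoder's optimal gains are
$$G_k^n(R_1,R_2)=P+\lambda k-\Gamma_e^n(R_1,R_2),\qquad G^\star=\sup_{k,R_1,R_2}\liminf_{n\to\infty}G_k^n(R_1,R_2).$$

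**Remark 1.** Our upper bounds on $G^\star$ hold for every outcome, at every block length. Our lower bounds hold for every best response of the relay, and are approached for all sufficiently large $k,R_1,R_2$. Describing $X$ alone gives $G^\star\ge P$.

## III. Finite Rates and the Linear Regime

Define
$$\varphi(r)=\frac{Pr(r+\lambda)}{r^2+P},\qquad r^\star=\frac{P+\sqrt{P^2+\lambda^2P}}{\lambda}.$$
On $(0,\infty)$, the function $\varphi$ increases up to $r^\star$ and then decreases to $\varphi(\infty)=P$. Direct computation gives $\varphi(r^\star)=\lambda r^\star/2$ and
$$\varphi(r^\star)-\varphi(r)=\big(\varphi(r^\star)-P\big)\frac{(r-r^\star)^2}{r^2+P}.\tag{1}$$

**Theorem 1.** *Let $R=\min(R_1,R_2)$. For all $n$ and $k$,*
$$G_k^n(R_1,R_2)\le(1-2^{-2R})\max_{r\ge1}\varphi(r).$$
*If $r^\star\le1$, that is $P\le\lambda/(2+\lambda)$, then for every $k$*
$$\lim_{n\to\infty}G_k^n(R_1,R_2)=(1-2^{-2R})\varphi(1).$$

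### A. Achievability of Theorem 1

Fix $1/(1+P)<a<1$ and let $Y_t=\sqrt{a/P}\,X_t+\sqrt{1-a}\,S_{t,1}$. The encoder compresses $Y^n$ with an optimal Gaussian source code of rate $R$. For any $\mu$,
$$A=Pa\nu,\qquad B=(1-a)\nu,\qquad\text{where }\nu=\tfrac1n\big\|\mathbb E[Y^n|M_2]\big\|_2^2.$$
Since $Pa>1-a$, the relay maximizes $\nu$. It can forward $M_1$, so every best response has $\nu\ge1-2^{-2R}-o(1)$. Letting $a\downarrow1/(1+P)$ gives, for all $P$ and $\lambda$,
$$\liminf_nG_k^n(R_1,R_2)\ge(1-2^{-2R})\varphi(1).\tag{2}$$

### B. Converse Proof

The first lemma is the pooling argument of [7]–[11].

**Lemma 1.** *In every outcome, any two values $i,j$ of $M_2$ with positive probability satisfy $|\hat S(i)-\hat S(j)|\le|\hat X(i)-\hat X(j)|$. In particular $B\le A$.*

*Proof.* Merging $i$ and $j$ lowers $n(A-B)$ by
$$\frac{\mathbb P(i)\mathbb P(j)}{\mathbb P(i)+\mathbb P(j)}\Big(|\hat X(i)-\hat X(j)|^2-|\hat S(i)-\hat S(j)|^2\Big),$$
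which is nonnegative at a best response. Averaging the squared inequality over two independent messages gives $B\le A$. ∎

**Lemma 2.** *Let $W$ have finite support and be jointly distributed with $Z$. Let $\Theta,\Theta'$ map this support into Euclidean spaces, with $\Theta'$ injective and $|\Theta(v)-\Theta(w)|\le|\Theta'(v)-\Theta'(w)|$ for all $v,w$. Then $W$ can be coupled with a standard Gaussian $Z'$ so that*
$$\mathbb E\langle Z,\Theta(W)\rangle\le\mathbb E\langle Z',\Theta'(W)\rangle.$$

*Proof.* For a real function $\psi$ on the support, consider
$$\mathbb E\max_w\big[\langle Z',\Theta'(w)\rangle-\psi(w)\big]+\mathbb E\psi(W).\tag{3}$$
This is unchanged when a constant is added to $\psi$, and is at least $\mathbb E\psi(W)-\min\psi$. It therefore attains its minimum. The maximizing index $W'$ is almost surely unique, so the derivative of (3) in $\psi(w)$ is $\mathbb P(W=w)-\mathbb P(W'=w)$. At the minimum, $W'$ has the law of $W$, and (3) equals $\mathbb E\langle Z',\Theta'(W')\rangle$.

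By the Sudakov–Fernique inequality [17], of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected maximum. Replacing $(Z',\Theta')$ by $(Z,\Theta)$ thus cannot increase (3), and the resulting expression is at least $\mathbb E\langle Z,\Theta(W)\rangle$. ∎

An outcome with $A=0$ has zero gain, so assume $A>0$. Put
$$Z=\frac{X^n}{\sqrt P},\quad W=\frac{\hat X}{\sqrt A},\quad\alpha=\sqrt{\frac AP},\quad\beta=\frac B{\sqrt A},\quad r=\frac AB\in[1,\infty].$$
By Lemma 1 and Kirszbraun's extension theorem, there is a $1$-Lipschitz map $f:\mathbb R^n\to\mathbb R^{kn}$ with
$$\hat S=\mathbb E[S^n|W]=\sqrt A\,f(W).\tag{4}$$
We have $\mathbb E|W|^2=n$, $\mathbb E\langle Z,W\rangle=\alpha n$, $\mathbb E\langle S^n,f(W)\rangle=\beta n$, and
$$A+\lambda B=(\alpha^2+\beta^2)\varphi(r).\tag{5}$$
Apply Lemma 2 to the Gaussian vector $(Z,S^n)$, with $\Theta(w)=(\alpha w,\beta f(w))$ and $\Theta'(w)=\sqrt{\alpha^2+\beta^2}\,w$. It gives a coupling with $\mathbb E\langle Z',W\rangle\ge n\sqrt{\alpha^2+\beta^2}$. Hence every outcome with $A>0$ satisfies
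$$\alpha^2+\beta^2\le1,\qquad\mathbb E|W-Z'|^2\le2n\Big(1-\sqrt{\alpha^2+\beta^2}\Big).\tag{6}$$

For the rate factor, it suffices to bound the gain of one best response to each $\sigma$. A best response splits the law of $M_1$ into posterior distributions. With these posteriors fixed, $A-B$ is linear in their weights, which obey at most $2^{nR_1}$ linear equations. A basic optimal solution of this linear program is a best response that uses at most $2^{nR}$ messages. For that response, the Gaussian rate-distortion bound gives
$$\mathbb E\langle Z',W\rangle\le\sqrt n\,\big\|\mathbb E[Z'|W]\big\|_2\le n\sqrt{1-2^{-2R}}.$$
Thus $\alpha^2+\beta^2\le1-2^{-2R}$, and (5) proves Theorem 1. ∎

## IV. Spin-Glass Codes and Integrality

Call an integer $p\ge1$ *admissible* if $P(p-2)\le p^2$.

**Theorem 2.**

*(a) For every admissible $p$, $G^\star\ge\varphi(p)$.*

*(b) If $r^\star>1$ is not an integer, then $G^\star<\varphi(r^\star)$.*

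*(c) If $r^\star>1$, then $\sup_{k,R_1,R_2}G_k^n(R_1,R_2)<\varphi(r^\star)$ for each fixed $n$.*

**Corollary 1.** *Suppose that $r^\star\ge1$, and that $\lambda\le2$ or $P\le8$. Then*
$$G^\star=\tfrac12\Big(P+\sqrt{P^2+\lambda^2P}\Big)\quad\text{if and only if $r^\star$ is an integer.}$$
*Whether or not $r^\star$ is an integer, a nearest integer $p$ satisfies*
$$1-\frac1{4(p^2+P)}\le\frac{G^\star-P}{\varphi(r^\star)-P}\le1 .$$

*Proof.* By (1) and Theorems 1 and 2, it suffices to show that $p$ is admissible. This is clear for $p\le2$, so let $p>2$. If $P\le8$, then $p^2-P(p-2)\ge(p-4)^2$. If $\lambda\le2$, then $P<r^\star\le p+\frac12$, and $(p+\frac12)(p-2)<p^2$. ∎

**Remark 2.** For finite alphabets and unrestricted links, [1, Theorem 2] states that the long-run cost equals the one-letter cost. When $r^\star\ge2$ is an admissible integer, parts (a) and (c) show that the Gaussian analogue fails, even with any fixed block length in place of one letter. The relay cannot in general combine one-letter deviations, because what it discloses about one letter informs the decoder about the others.

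### A. Achievability of Theorem 2

The encoder describes a unit vector $\omega\in\mathbb R^m$. The estimate of the public part is proportional to $\omega$, and that of the secret is essentially proportional to $\omega^{\otimes p}$. The map $\omega\mapsto\omega^{\otimes p}$ stretches distances by at most $\sqrt p$, so pooling does not pay when $pB<A$.

**Lemma 3.** *Let $p\ge2$ and $A_0,B_0>0$ with $pB_0\le A_0$. Let $Z\in\mathbb R^m$ and $T\in(\mathbb R^m)^{\otimes p}$ be independent standard Gaussians. Suppose there are unit vectors $\omega=\omega_m(Z,T)$ with*
$$\liminf_{m}\frac{\mathbb E\langle Z,\omega\rangle}{\sqrt m}\ge\sqrt{\frac{A_0}P},\qquad\liminf_m\frac{\mathbb E\langle T,\omega^{\otimes p}\rangle}{\sqrt m}\ge\sqrt{B_0}.$$
*Then $G^\star\ge A_0+\lambda B_0$.*

*Proof.* By decreasing $A_0$ and $B_0$ slightly, we may assume that all three inequalities are strict.

*Spherical harmonics.* Let $\Pi$ be the orthogonal projection onto the space $\mathcal H$ of traceless symmetric $p$-tensors, which is isomorphic to the space of spherical harmonics of degree $p$. We use the following standard facts [19]. Let $C_j$ be the Gegenbauer polynomials in dimension $m$, normalized by $C_j(1)=1$. Then $x^p=\sum_{j\le p}g_jC_j(x)$, where $g_j\ge0$, $\sum_jg_j=1$, and $g_p\to1$ as $m\to\infty$. For unit vectors $u,v$,
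$$\langle\Pi u^{\otimes p},\Pi v^{\otimes p}\rangle=g_pC_p(\langle u,v\rangle).$$
For $j\le p$, we have $|C_j'|\le L:=p(p+m-2)/(m-1)$ on $[-1,1]$. Consequently
$$|\Pi(u^{\otimes p}-v^{\otimes p})|^2\le g_pL|u-v|^2,\qquad|(I-\Pi)(u^{\otimes p}-v^{\otimes p})|^2\le(1-g_p)L|u-v|^2.\tag{7}$$
By the second bound and Sudakov–Fernique, $\mathbb E\max_u\langle T,(I-\Pi)u^{\otimes p}\rangle=o(\sqrt m)$. We can therefore fix $m$ so large that
$$\mathbb E\langle Z,\omega\rangle\ge\sqrt{mA_0/P},\qquad\mathbb E\langle\Pi T,\omega^{\otimes p}\rangle\ge\sqrt{mB_0},\qquad\chi:=LB_0/A_0<1 .$$

*Posterior means.* Replace $\omega$ by $O^{-1}\omega_m(OZ,O^{\otimes p}T)$, where $O$ is an independent Haar orthogonal matrix. The expectations above are unchanged, and the law of $(Z,T,\omega)$ becomes invariant under the orthogonal group. Each space of spherical harmonics is irreducible and occurs once in $L^2$ of the sphere. Schur's lemma gives
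$$\mathbb E[\sqrt PZ\,|\,\omega]=\sqrt{mA_1}\,\omega,\qquad\mathbb E[\Pi T\,|\,\omega]=b\,\Pi\omega^{\otimes p}$$
for constants $A_1$ and $b$. Here $A_0\le A_1\le P$. Also $bg_p\ge\sqrt{mB_0}$, so $b\ge b_0:=\sqrt{mB_0/g_p}$. Let
$$S'=(b_0/b)\,\Pi T+\sqrt{1-(b_0/b)^2}\,\Pi N.$$
This is a standard Gaussian vector of $\mathcal H$, independent of $Z$. Its posterior mean $\mathbb E[S'|\omega]=b_0\Pi\omega^{\otimes p}$ has squared norm $mB_0$.

*The code.* Take $k\ge m^{p-1}$ and $0<\varepsilon<1$. Cut the source into blocks of length $m$, ignoring an incomplete last block. In each block, identify the public letters with $\sqrt PZ$, and $\dim\mathcal H$ of the secret coordinates with $S'$. The encoder draws $\omega$ from its conditional law given $(Z,S')$. It sends the nearest point in an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^m$. If $R_1,R_2>\log_2(3/\varepsilon)$ and $n$ is large, both links can carry this message.

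*The relay's response.* Let $\tilde X,\tilde S$ be the conditional means of $X^n,S^n$ given the vectors $\omega$ of all blocks. By (7), any two realizations satisfy
$$|\tilde S-\tilde S'|^2\le\chi|\tilde X-\tilde X'|^2.\tag{8}$$
For any $\mu$, we have $\hat X=\mathbb E[\tilde X|M_2]$ and $\hat S=\mathbb E[\tilde S|M_2]$. Put $D_X=\frac1n\mathbb E|\tilde X-\hat X|^2$ and $D_S=\frac1n\mathbb E|\tilde S-\hat S|^2$. Then
$$A=\tfrac1n\mathbb E|\tilde X|^2-D_X,\qquad B=\tfrac1n\mathbb E|\tilde S|^2-D_S,$$
so the relay minimizes $D_X-D_S$.

Applying (8) to two copies that are conditionally independent given $M_2$ yields $D_S\le\chi D_X$. Forwarding achieves $D_X-D_S\le P\varepsilon^2$. Every best response therefore has $D_S\le D_X\le P\varepsilon^2/(1-\chi)$, and
$$\liminf_nG_k^n(R_1,R_2)\ge A_0+\lambda B_0-\frac{(1+\lambda)P\varepsilon^2}{1-\chi}.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 2(a).* The case $p=1$ follows from (2). For $p\ge2$, take $h>0$ with $h^2>p^3/P$, and let $\omega$ be the ground state
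$$\omega\in\arg\max_{|u|=1}\Big\{\frac{\langle T,u^{\otimes p}\rangle}{\sqrt m}+h\Big\langle\frac Z{|Z|},u\Big\rangle\Big\}.\tag{9}$$
Thus the secret supplies the couplings of the spin glass, and the public part supplies the external field.

Admissibility gives $h^2>p(p-2)$. Under this condition, [14, Theorem 1.1] states that the maximum in (9) converges to $\sqrt{p+h^2}$, and $\langle Z/|Z|,\omega\rangle$ to $h/\sqrt{p+h^2}$, in probability as $m\to\infty$. (For the energy, see also [15].) Both variables are bounded in $L^2$, the first by Sudakov–Fernique and Gaussian concentration, so their means converge too. Lemma 3 applies with
$$A_0=\frac{Ph^2}{p+h^2},\qquad B_0=\frac{p^2}{p+h^2}.$$
As $h^2\downarrow p^3/P$, we get $A_0+\lambda B_0\to\varphi(p)$. ∎

### B. Converse Proof

We show that if the gain is close to $\varphi(r^\star)$, the map $f$ in (4) is concentrated on a single Hermite degree. The main tool bounds the correlation with independent noise that a small displacement can create. Its leading term involves the average gradient of the map, in place of its Lipschitz constant.

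**Lemma 4.** *Let $\Psi:\mathbb R^n\to\mathbb R^{kn}$ be $1$-Lipschitz, let $0<\rho<1$, and put $s=\sqrt{1-\rho^2}$ and $\Phi=K_\rho K_\rho\Psi$. Let $Z',Z''$ be independent. Let $W$ be jointly distributed with them in any way, with $\mathbb E|W-Z'|^2=\eta^2n$. Then*
$$\mathbb E\langle Z'',\Phi(W)\rangle\le\eta\sqrt n\,\|\nabla\Psi\|_\gamma+\eta^2n/s .$$

*Proof.* The Jacobian $J=\nabla K_\rho\Psi=\rho K_\rho\nabla\Psi$ has operator norm at most $1$, and $\|J\|_\gamma\le\|\nabla\Psi\|_\gamma$. Its derivative in a direction $v$ is
$$\partial_vJ(w)=\frac{\rho^2}s\,\mathbb E\big[(\partial_v\Psi)(\rho w+sN)\,N^{\mathsf T}\big].$$
The coordinates of $N$ are orthonormal, and $|\partial_v\Psi|\le|v|$. Bessel's inequality gives $|\partial_vJ|\le|v|/s$. So $J$ is $(1/s)$-Lipschitz in Hilbert–Schmidt norm.

Let $\xi=W-Z'$ and $Y_t=\rho(Z'+t\xi)+sN$. Since $\mathbb E\langle Z'',\Phi(Z')\rangle=0$,
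$$\mathbb E\langle Z'',\Phi(W)\rangle=\rho\int_0^1\mathbb E\langle J(Y_t)^{\mathsf T}Z'',\xi\rangle\,dt\le\eta\sqrt n\int_0^1\|J(Y_t)^{\mathsf T}Z''\|_2\,dt.\tag{10}$$
By the independence of $Z'$ and $Z''$, and the capacity bound for the Gaussian channel,
$$I(Z'';Y_t)\le I(Z'';Y_t|Z')\le I(\xi;\rho t\xi+sN|Z')\le\frac{t^2\eta^2n}{2s^2}.$$

Talagrand's inequality [20] bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied to the law of $Z''$ given $Y_t$, it yields a standard Gaussian $\tilde Z$, independent of $Y_t$, with $\|Z''-\tilde Z\|_2\le t\eta\sqrt n/s$. Hence
$$\|J(Y_t)^{\mathsf T}Z''\|_2\le\|J(Y_t)\|_2+\frac{t\eta\sqrt n}s\le\|J(Y_0)\|_2+\frac{2t\eta\sqrt n}s .$$
Since $Y_0$ is standard Gaussian, $\|J(Y_0)\|_2\le\|\nabla\Psi\|_\gamma$. Substitute in (10). ∎

**Lemma 5.** *Consider a sequence of outcomes, in which all parameters may vary, with $\alpha^2+\beta^2\to1$ and $B/A\to b$. Along a subsequence, $\|f\|_\gamma^2/n\to b$ and $\|f_q\|_\gamma^2/n\to\pi_q$ for all $q\ge1$, where*
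$$\sum_{q\ge1}\pi_q=b,\qquad\sum_{q\ge1}q\pi_q\le1.\tag{11}$$
*Put $\Lambda_\rho=\sum_{q\ge1}\rho^{2q}\pi_q/q$. For each fixed $0<\rho<1$, there are maps $\Phi$, one for each outcome, such that*
$$\tfrac1n\mathbb E\langle S^n,\Phi(W)\rangle=\sqrt A\,\big(\Lambda_\rho+o(1)\big),\tag{12}$$
*and, uniformly over the couplings in Lemma 4,*
$$\tfrac1n\mathbb E\langle Z'',\Phi(W)\rangle\le\eta\big(\sqrt{\Lambda_1}+o(1)\big)+\eta^2/s.\tag{13}$$

*Proof.* In the coupling (6), $\|f(W)-f(Z')\|_2\le\|W-Z'\|_2=o(\sqrt n)$. By (4), $\mathbb Ef(W)=0$ and $\mathbb E|f(W)|^2=nB/A$. Thus $|f_0|^2/n\to0$ and $\|f\|_\gamma^2/n\to b$.

The matrix $\nabla f$ has $n$ columns of norm at most $1$, so $\sum_qq\|f_q\|_\gamma^2\le n$. A diagonal argument gives the limits $\pi_q$. The same bound makes the tails of the normalized series uniformly small, which gives (11).

Define
$$\Psi=\int_0^1(K_tf-f_0)\frac{dt}t=\sum_{q\ge1}\frac{f_q}q,\qquad\Phi=K_\rho K_\rho\Psi.$$
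Since $K_tf$ is $t$-Lipschitz, $\Psi$ is $1$-Lipschitz. Also $\|\nabla\Psi\|_\gamma^2/n\to\Lambda_1$, so Lemma 4 gives (13).

By (4), $\mathbb E\langle S^n,\Phi(W)\rangle=\sqrt A\,\mathbb E\langle f(W),\Phi(W)\rangle$. Both $f$ and $\Phi$ are $1$-Lipschitz, with $\gamma$-norms $O(\sqrt n)$. Replacing $W$ by the $Z'$ of (6) therefore changes the last expectation by $o(n)$. Finally, $\frac1n\mathbb E\langle f(Z'),\Phi(Z')\rangle\to\Lambda_\rho$. ∎

*Proof of Theorem 2(b).* Let $r^\star>1$, and suppose that the gains of a sequence of outcomes tend to $\varphi(r^\star)$. We show that $r^\star$ is an integer.

By (5) and (6), $r\to r^\star$ and $\alpha^2+\beta^2\to1$. Hence $A$ tends to some $\bar A>0$, and $\beta^2\to\bar\beta^2:=\bar A/(r^\star)^2$. Pass to the subsequence of Lemma 5, with $b=1/r^\star$.

Fix $\rho$, and then a small $\varepsilon>0$. Let $\zeta=\sqrt{1-\varepsilon\beta^2}$ and
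$$\Theta(w)=\big(\alpha w,\ (1-\varepsilon)\beta f(w)+\varepsilon\sqrt A\,\Phi(w)\big),\qquad\Theta'(w)=\big(\zeta w,\ \sqrt{\varepsilon A}\,\Phi(w)\big).$$
The squared norm is convex, $f$ is $1$-Lipschitz, and $\alpha^2+(1-\varepsilon)\beta^2\le\zeta^2$. So the increments of $\Theta'$ dominate those of $\Theta$. Apply Lemma 2 to $(Z,S^n)$. It couples $W$ with an independent pair $(Z',Z'')$.

Write $\mathbb E|W-Z'|^2=\eta^2n$, so that $\mathbb E\langle Z',W\rangle=n(1-\eta^2/2)$. By (12) and (13),
$$\alpha^2+(1-\varepsilon)\beta^2+\varepsilon A\big(\Lambda_\rho+o(1)\big)\le\zeta\Big(1-\frac{\eta^2}2\Big)+\sqrt{\varepsilon A}\Big(\eta\big(\sqrt{\Lambda_1}+o(1)\big)+\frac{\eta^2}s\Big).$$
For small $\varepsilon$, the right side is a concave quadratic in $\eta$. Maximize it over $\eta$, and then pass to the limit along the sequence:
$$1-\varepsilon\bar\beta^2+\varepsilon\bar A\Lambda_\rho\le\sqrt{1-\varepsilon\bar\beta^2}+\frac{\varepsilon\bar A\Lambda_1}{2\sqrt{1-\varepsilon\bar\beta^2}-4\sqrt{\varepsilon\bar A}/s}.$$
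Subtract $1$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\bar A\Lambda_\rho\le\frac12(\bar\beta^2+\bar A\Lambda_1)$. Letting $\rho\to1$, we obtain $\Lambda_1\le(r^\star)^{-2}$. Together with (11),
$$\sum_{q\ge1}\pi_q\frac{(q-r^\star)^2}q=\sum_{q\ge1}q\pi_q-2r^\star\sum_{q\ge1}\pi_q+(r^\star)^2\Lambda_1\le1-2+1=0 .$$
So $\pi_q=0$ for all $q\ne r^\star$. Since $\sum_q\pi_q>0$, the number $r^\star$ is an integer. ∎

*Proof of Theorem 2(c).* Suppose that such a sequence exists with $n$ fixed. By the preceding proof, $r^\star$ is an integer $p\ge2$, and along a subsequence
$$\|f-f_p\|_\gamma\to0,\qquad\|f_p\|_\gamma^2\to n/p.$$
The maps $f$ are $1$-Lipschitz and bounded in $\gamma$-norm, so $|f(w)|\le C+|w|$ for a constant $C$.

The functions $|f_p|^2$ are real polynomials of degree at most $2p$ in $n$ variables, with bounded Gaussian $L^1$ norm. Along a further subsequence, they converge coefficientwise to a polynomial $Q$, and $|f-f_p|\to0$ almost everywhere. Then $0\le Q(w)\le(C+|w|)^2$, so $\deg Q\le2$.

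Let $F$ be the homogeneous part of degree $p$ of $f_p$. The homogeneous part of degree $2p$ of $|f_p|^2$ is $|F|^2$. Since $f_p$ is the orthogonal projection of $F$ onto Hermite degree $p$, we have $\|F\|_\gamma^2\ge\|f_p\|_\gamma^2\to n/p$. Hence $\deg Q=2p\ge4$, a contradiction. ∎

## V. Limiting Regimes

### A. Severe Censorship

Let $P\to0$ with $\lambda=\theta P$. After $X$ is rescaled to unit variance, the allies' preferences stay fixed, while the relay cares almost only about secrecy. In this limit, maximizing $\varphi$ over the integers is optimal to the first nontrivial order, for every $\theta$.

**Theorem 3.** *Fix $\theta>0$ and let $\lambda=\theta P$. As $P\to0$,*
$$G^\star=P+P^2\max_{p\in\{1,2,\dots\}}\Big(\frac\theta p-\frac1{p^2}\Big)+o(P^2).$$

*Proof.* Every $p$ is admissible when $P\le8$, and $\varphi(p)=P+P^2(\theta p-1)/(p^2+P)$. So Theorem 2(a) gives achievability.

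For the converse, the maximum is positive, so it suffices to consider sequences of outcomes with $P\to0$ and gain at least $P$. These satisfy $0\le P-A\le\lambda B\le\theta P^2$. Hence $\alpha\to1$, and $\alpha^2+\beta^2\to1$ by (6). Pass to a subsequence along which $(P-A)/P^2\to d$, $B/A\to b$, and the conclusions of Lemma 5 hold.

Use (13) with the source itself, that is $(Z',Z'')=(Z,S^n)$. Then $\eta^2=2(1-\alpha)$, so $\eta^2/A\to d$. Dividing (12) and (13) by $\sqrt A$ gives $\Lambda_\rho\le\sqrt{d\Lambda_1}$ in the limit. Letting $\rho\to1$ yields $\Lambda_1\le d$. Therefore
$$\frac{A+\lambda B-P}{P^2}\longrightarrow\theta b-d\le\sum_{q\ge1}q\pi_q\Big(\frac\theta q-\frac1{q^2}\Big),$$
and (11) completes the proof. ∎

### B. Mild Censorship

When $P$ and $\lambda$ are both large, the integers near $r^\star$ need not be admissible. Spin-glass codes remain asymptotically optimal, and the secret now contributes a logarithmic term.

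**Theorem 4.** *As $\min(P,\lambda)\to\infty$,*
$$G^\star=\max_{0<a<1}\Big\{Pa+\lambda\big(1+\ln(Pa(1-a))\big)\Big\}+o(\lambda).$$

*Proof of achievability.* We use [16, Theorem 2.12]. For even $\ell\ge4$ and a standard Gaussian $\ell$-tensor $T'$ on $\mathbb R^m$, the variable $m^{-1/2}\max_{|v|=1}\langle T',v^{\otimes\ell}\rangle$ converges in probability to a number $E_\ell$. With $E_\infty=2\sqrt{(\ell-1)/\ell}$, this number is the root $E>E_\infty$ of
$$\frac{\ln(\ell-1)}2=\frac{(\ell-2)E^2}{4(\ell-1)}+\frac{E\sqrt{E^2-E_\infty^2}}{E_\infty^2}-\ln\frac{E+\sqrt{E^2-E_\infty^2}}{E_\infty}.$$
As in Section IV-A, the means converge too. When $\ell\to\infty$, the root tends to infinity, and the right side is $\frac12(E^2-1-\ln E^2)+o(1)$. Thus
$$E_\ell^2=\ln\ell+\ln\ln\ell+1+o(1).\tag{14}$$

The maximizer $a$ in the theorem satisfies $1/(1-a)=P/\lambda+1/a$. Hence $a\ge\frac12$, and
$$\kappa:=Pa(1-a)\ge(2/\lambda+4/P)^{-1}\to\infty.$$
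Fix $\delta>0$, and put $A_0=Pa$, $B_0=1+\ln\kappa-\delta$ and $p=\lfloor A_0/B_0\rfloor$. Let $\ell$ be the largest even integer not exceeding $p(1-a)$. Then $\ell\sim\kappa/\ln\kappa$.

Let $\omega$ maximize $\langle T,u^{\otimes p}\rangle$ over the vectors $u=\sqrt a\,Z/|Z|+\sqrt{1-a}\,v$, where $v$ is a unit vector orthogonal to $Z$. The first limit condition of Lemma 3 holds.

For the second, condition on $Z$ and let $t=1-\langle v,v'\rangle\in[0,2]$. Since $a\ge\frac12$, half the mean-square increment of the process is
$$1-\big(1-(1-a)t\big)^p\ge1-e^{-\ell t}\ge c\big(1-(1-t)^\ell\big),\qquad c=1-\ell^{-1/2}.$$
For $t\le\ell^{-1/2}$, the last inequality follows from $(1-t)^\ell\ge e^{-\ell t/c}$ and the concavity of $1-e^{-x}$. For larger $t$, it follows from $1-e^{-\sqrt\ell}\ge c$ and the evenness of $\ell$.

Sudakov–Fernique comparison with the $\ell$-spin process in dimension $m-1$ gives
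$$\liminf_m m^{-1/2}\,\mathbb E\langle T,\omega^{\otimes p}\rangle\ge\sqrt c\,E_\ell.$$
By (14), $cE_\ell^2=1+\ln\kappa+o(1)$, which exceeds $B_0$ for large $\kappa$. Lemma 3 gives $G^\star\ge Pa+\lambda(1+\ln\kappa-\delta)$. ∎

*Proof of the converse.* An outcome with $A\le1$ has gain at most $1+\lambda$, which is below the stated maximum for large $P$.

If $A>1$, let $Y=\hat X+\sqrt{A/(A-1)}\,N$. Then $I(\hat X;Y)\le\frac n2\ln A$. The estimate $(1-1/A)Y$ of $\hat X$ has mean-square error $n$, so $\mathbb E|\hat X-\mathbb E[\hat X|Y]|^2\le n$. Lemma 1, applied to two copies that are conditionally independent given $Y$, gives the same bound for $\hat S$. Hence
$$\mathbb E\big|X^n-\mathbb E[X^n|Y]\big|^2\le n(P-A+1),\qquad\mathbb E\big|\mathbb E[S^n|Y]\big|^2\ge n(B-1).$$
Use the independence of $X^n$ and $S^n$, the Gaussian rate-distortion bound, and $-\ln(1-x)\ge x$:
$$\frac n2\ln A\ge I(X^n;Y)+I(S^n;Y)\ge\frac n2\ln\frac P{P-A+1}+\frac n2(B-1).$$
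Writing $A=(P+1)a$, we conclude that
$$A+\lambda B\le Pa+\lambda\big(1+\ln(Pa(1-a))\big)+1+2\lambda/P .$$
The last two terms are $o(\lambda)$. ∎

## VI. Equal-Weight Example

Let $\lambda=1$. The allies minimize the sum of the two squared errors, and the relay minimizes their difference. Then $r^\star=P+\sqrt{P^2+P}$, which equals the integer $p$ exactly when $P=p^2/(2p+1)$. For these variances, Corollary 1 gives $G^\star=p/2$.

For comparison, call an outcome *linear* if $\hat S$ is a linear function of $\hat X$. The covariance of $(\hat X/\sqrt P,\hat S)$ is then at most the identity and has rank at most $n$, so $A/P+B\le1$. Together with $B\le A$, this bounds the gain by $\max(P,\varphi(1))$. That bound is approached by describing $X$ alone or by the code of Section III-A.

| $P$ | Best linear gain | $G^\star$ | Asymptotically optimal code |
|---|---|---|---|
| $1/3$ | $1/2$ | $1/2$ | linear |
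| $4/5$ | $8/9$ | $1$ | 2-spin |
| $9/7$ | $9/7$ | $3/2$ | 3-spin |
| $16/9$ | $16/9$ | $2$ | 4-spin |

For $P=4/5$, the encoder arranges the secret as a matrix and solves the quadratic problem (9), with $h^2$ slightly above $10$. In the limit, the relay delivers $A=2/3$ and $B=1/3$. For $P\ge1$, linear outcomes gain nothing over describing $X$ alone, whereas $G^\star-P\to1/4$ as $P\to\infty$, by Corollary 1.

For $P=1$ we have $r^\star=1+\sqrt2$, and Theorem 2 gives
$$1.2\le G^\star<\frac{1+\sqrt2}2\approx1.2071 .$$
Theorem 3 suggests that the lower bound is the true value, but we have not proved this. The exact value for a fixed $k$ with $r^\star>1$ also remains open.
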